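# Semidefinite block size in exact convex reformulations of nonconvex quadratic optimization with two or four constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Yamada and Takeda showed that, under Slater conditions, two convex quadratic inequalities describe the convex hull of the epigraph of a quadratically constrained quadratic program (QCQP) with one constraint. We study how far this extends to more constraints. We allow any finite number of auxiliary variables and linear matrix inequalities, and measure only the order of the largest inequality. With four ellipsoidal constraints in $n$ variables, we show that an exact description of the convex hull can require order $\Omega(n^{2/3})$, even though the semidefinite program (SDP) relaxation describes the hull exactly. With two constraints and the dual Slater condition, we prove that order $6\sqrt n+5$ always suffices to describe the epigraph given by the SDP relaxation. This bound is optimal up to a constant factor, again on instances where the relaxation gives the convex hull.

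**Keywords** Nonconvex quadratically constrained quadratic program · Convex hull · Semidefinite program relaxation · Semidefinite extension degree

## 1 Introduction

Our subject is the problem

$$\min_{x\in\mathbb R^n} f_0(x)\quad\text{s.t.}\quad f_i(x)\le0,\quad i=1,\dots,m,\tag{1}$$

where $f_i(x)=x^\top Q_ix+2q_i^\top x+\gamma_i$ and the symmetric matrices $Q_i$ may be indefinite. It is called an $m$-QCQP. Its epigraph is

$$\Delta=\{(x,t)\mid f_0(x)\le t,\ f_i(x)\le 0,\ i=1,\dots,m\}.$$

The successive Lagrangian relaxation method of Yamada and Takeda [20] reduces the computation of a bound for (1) to a sequence of 1-QCQPs. Its subproblems are cheap because of [20, Theorem 2]: for $m=1$, under the primal and dual Slater conditions, $\operatorname{conv}\Delta$ is defined by two convex quadratic inequalities. Related second-order cone reformulations appear in [2, 11]. Wang and Kılınç-Karzan [19] gave conditions under which the SDP relaxation describes $\operatorname{conv}\Delta$ for larger $m$, but that description has a matrix block of order $n+1$. The Block-SDP method of Burer et al. [5], which serves as a benchmark in [20], uses smaller blocks at the price of a weaker relaxation.

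One would like to retain a few more constraints in each subproblem and still have an exact description with small blocks. In this paper, we show that this is impossible in general, and we quantify the loss. The table gives the worst-case block order needed for the epigraph of the SDP relaxation under Slater conditions. The lower bounds hold on instances where this set equals $\operatorname{conv}\Delta$.

| Constraints | Block order | Source |
|---|---|---|
| 1 | $2$ | [20] |
| 2 | $\Theta(\sqrt n)$ | Theorems 2 and 3 |
| 4 | $\Omega(n^{2/3})$ | Theorem 1 |

Section 2 reviews earlier work, and Sect. 3 states the results. Section 4 reduces them to statements about spaces of matrices and gives the main construction. We conclude in Sect. 5. The proofs are collected in the Appendix.

We write $A\cdot B=\operatorname{tr}(AB)$ and denote the conjugate transpose by $A^*$. For a linear space $\mathcal L$ of symmetric matrices, $\mathcal L_+$ is the set of its positive semidefinite members.

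## 2 Existing relaxations and bounds on block size

### 2.1 SDP relaxation

The epigraph given by the SDP relaxation is

$$\Delta_{\rm SDP}=\left\{(x,t)\ \middle|\ \exists X\succeq xx^\top:\ \begin{array}{l}Q_0\cdot X+2q_0^\top x+\gamma_0\le t,\\ Q_i\cdot X+2q_i^\top x+\gamma_i\le0\quad(i\ge1)\end{array}\right\}.\tag{2}$$

It always contains $\operatorname{conv}\Delta$.

### 2.2 Semidefinite extension degree

Averkov [1] defined $\operatorname{sxdeg}K$ as the least $d$ such that $K$ is a projection of the solution set of finitely many linear matrix inequalities (LMIs) of order at most $d$. Every set with a finite lifted description by convex quadratic or second-order cone constraints has $\operatorname{sxdeg}\le2$.

Fawzi [7] proved that the $3\times3$ semidefinite cone has degree 3. Averkov [1] and Saunderson [16] extended his argument to a general obstruction based on neighborliness. Scheiderer [17] characterized the degree through sums of squares, and showed that it is at most 2 for closed convex semialgebraic sets in the plane.

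For $\Delta_{\rm SDP}$ with fixed $m\ge2$, we know of no published lower bound that grows with $n$, and of no published general upper bound that is sublinear in $n$. Our lower bounds do not use neighborliness.

## 3 Main results

### 3.1 Assumption

The upper bound needs the following condition, which is implied by the dual Slater condition.

**Assumption 1** Some linear combination of $Q_0,\dots,Q_m$ is positive definite.

We call (1) *ellipsoidal* if $f_0(x)=x^\top Q_0x$ and $f_i(x)=x^\top Q_ix-1$ with $Q_i\succ O$ for $i\ge1$. Such problems satisfy both Slater conditions.

### 3.2 Bounds on the block size

**Theorem 1** *There is a constant $c>0$ such that, for every sufficiently large $n$, some ellipsoidal 4-QCQP in $n$ variables satisfies*

$$\operatorname{conv}\Delta=\Delta_{\rm SDP},\qquad \operatorname{sxdeg}(\operatorname{conv}\Delta)\ge c\,n^{2/3}.$$

Two constraints cannot force blocks this large.

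**Theorem 2** *Suppose that Assumption 1 holds and that $Q_0,\dots,Q_m$ span a space of dimension at most three. Then $\operatorname{sxdeg}\Delta_{\rm SDP}\le6\sqrt n+5$.*

This covers two quadratic constraints together with any number of linear ones. The order $\sqrt n$ is best possible.

**Theorem 3** *There is a constant $c>0$ such that, for every sufficiently large $n$, some ellipsoidal 2-QCQP in $n$ variables satisfies $\operatorname{conv}\Delta=\Delta_{\rm SDP}$ and $\operatorname{sxdeg}(\operatorname{conv}\Delta)\ge c\sqrt n$.*

In particular, [20, Theorem 2] fails for two constraints even if arbitrarily many convex quadratic inequalities and auxiliary variables are allowed.

*Remark 1* The lower bounds concern exact descriptions of sets. They do not apply to approximations or to the computation of a single optimal value. Theorem 2 does not bound the number of blocks, and it applies to $\operatorname{conv}\Delta$ only when that set equals $\Delta_{\rm SDP}$.

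## 4 Details of the constructions

### 4.1 Width of a space of matrices

The *width* of a set of positive semidefinite matrices is the least $d$ with the following property. There are finitely many subspaces $W_1,\dots,W_L$ of dimension at most $d$ such that every $P$ in the set can be written as

$$P=M_1+\dots+M_L,\qquad M_l\succeq O,\quad \operatorname{range}M_l\subseteq W_l.\tag{3}$$

We write $\omega(\mathcal L)$ for the width of $\mathcal L_+$. This is a coordinate-free version of factor width [4].

**Lemma 1** *Under Assumption 1, $\operatorname{sxdeg}\Delta_{\rm SDP}\le\omega(\operatorname{span}\{Q_0,\dots,Q_m\})+1$.*

**Lemma 2** *Let $\mathcal L$ be a space of symmetric matrices of order $k$, with $I\in\mathcal L$ and $\dim\mathcal L\le m+1$. For every $n\ge(2m+1)k$, some ellipsoidal $m$-QCQP in $n$ variables satisfies $\operatorname{conv}\Delta=\Delta_{\rm SDP}$ and $\operatorname{sxdeg}(\operatorname{conv}\Delta)\ge\omega(\mathcal L)-m$.*

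Lemma 1 is Block-SDP with overlapping blocks in suitable directions. Lemma 2 differentiates the factorization of a lift used in [8, 17], and obtains exactness by repeating blocks as in [19].

### 4.2 A five-dimensional space of large width

Let $R_j$ be the space of real polynomials of degree at most $j$ in $s=(s_1,s_2)$. Fix $N\ge62$ and put

$$a=3N(N+1),\qquad \mathcal H_j=R_{a+j}\times(R_{N+j})^a.$$

We number the components $0,\dots,a$ and write $e_0,\dots,e_a$ for the unit vectors. Choose a set $\Gamma\subset\mathbb R^2$ of $\dim\mathcal H_{-1}=(4a^2+3a)/6$ points with two properties.

- **(G1)** For each $j$, no nonzero member of $R_j$ vanishes at $\dim R_j$ points of $\Gamma$.
- **(G2)** For $j\le a(N+1)$, the multiplicities on $\Gamma$ of a nonzero member of $R_j$ sum to at most $aj$.

Both conditions are Zariski open, and (G1) holds generically. Property (G2) holds for subsets of an $a\times a$ grid by the Schwartz–Zippel lemma with multiplicities [6]. Hence generic points have both properties.

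Since $3|\Gamma|<\dim R_{2a}$, some nonzero $\varphi\in R_{2a}$ vanishes on $\Gamma$ together with its gradient. We choose its sign so that it is positive somewhere. On the other hand, (G1) shows that

$$\text{no nonzero polynomial of degree at most }9a/8\text{ vanishes on }\Gamma.\tag{4}$$

The construction exploits the fact that $9a/8$ exceeds half the degree of $\varphi$.

Call $\lambda=(\lambda_p)_{p\in\Gamma}$, with $\lambda_p\in\mathbb R^{a+1}$, *admissible* if every $\lambda_p^\top e_0$ is nonzero and the map $h\mapsto(\lambda_p^\top h(p))_p$ is a bijection $\mathcal H_{-1}\to\mathbb R^\Gamma$. By (G1), suitable unit vectors $\lambda_p$ give a bijection. Hence the admissible $\lambda$ form a nonempty Zariski open set. For admissible $\lambda$, define

$$V=\{h\in\mathcal H_0\mid\lambda_p^\top h(p)=0\text{ for all }p\in\Gamma\}.$$

Its dimension is $\nu=a+1+a(N+1)\le a(N+3)$. Let $S(s)$ be an $(a+1)\times\nu$ matrix whose columns form a basis of $V$.

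**Lemma 3** *Let $\lambda$ be admissible.*

(i) *There is a matrix $F(s)=F_0+s_1F_1+s_2F_2$ such that, for generic $s$, $S(s)$ has rank $a+1$ and $\ker F(s)=\operatorname{range}S(s)^\top$.*

(ii) *There is a constant symmetric matrix $Q$ with $SQS^\top=\varphi\,e_0e_0^\top$.*

**Lemma 4** *For some admissible $\lambda$, every subspace of $V$ whose span over $\mathbb R(s_1,s_2)$ contains $e_0$ has dimension greater than $a/128$.*

Take this $\lambda$. On the space

$$E=\{(x,y_1,y_2)\in\mathbb R^{3\nu}\mid F_0x+F_1y_1+F_2y_2=0\},$$

let $\mathcal L^{(5)}$ be spanned by the five quadratic forms

$$\|x\|^2,\qquad \|y_1\|^2+\|y_2\|^2,\qquad x^\top y_1,\qquad x^\top y_2,\qquad x^\top Qx.$$

**Proposition 1** $\omega(\mathcal L^{(5)})>a/384$.

In outline, the first four forms confine $x$ to $\ker F(s)$. There the fifth form is the square of one linear function, and Lemma 4 prevents any small fixed subspace from producing that function for all $s$.

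We have $\dim E=O(N^3)$ and $a\ge3N^2$, so Theorem 1 follows from Lemma 2.

### 4.3 Three-dimensional spaces

**Proposition 2** *If a space $\mathcal L$ of symmetric matrices of order $n$ has dimension at most three and contains a positive definite matrix, then $\omega(\mathcal L)\le4\lceil\sqrt{2n}\rceil$.*

The proof approximates the largest eigenvalue of a matrix pencil by an algebraic function of degree $O(\sqrt n)$. The Riemann–Roch theorem then supplies the subspaces in (3).

**Proposition 3** *For each $d\ge1$, there are symmetric matrices $A,B$ of order $96d^2+64d+4$ with $\omega(\operatorname{span}\{I,A,B\})>d$.*

Theorem 2 follows from Proposition 2 and Lemma 1. Theorem 3 follows from Proposition 3 and Lemma 2.

## 5 Conclusions

The convex quadratic description of Yamada and Takeda is special to one constraint. With two constraints, the worst-case block order of the SDP epigraph is $\Theta(\sqrt n)$ under Assumption 1. With four constraints it lies between $\Omega(n^{2/3})$ and $n+1$. We have not determined the exact order for any fixed $m\ge3$, nor the number of blocks needed in Theorem 2.

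## A Proofs

We use three standard facts.

**(F1)** Suppose that every point of a nonempty semialgebraic set has a witness to a given semialgebraic condition. Then witnesses can be chosen in a $C^1$ manner on some nonempty relatively open subset that is a manifold. This follows from semialgebraic choice and stratification [3].

**(F2)** Let $M_\tau$ be a $C^1$ family of matrices with nonzero kernels, and suppose that $c$ spans $\ker M_0$. Then $\dot M_0c\in\operatorname{range}M_0$. Indeed, take unit kernel vectors $c_\tau$, reduce $M_\tau c_\tau=0$ modulo $\operatorname{range}M_0$, divide by $\tau$, and pass to a convergent subsequence.

**(F3)** If (3) holds, then for every vector $e$ there are $l$ and $w\in W_l$ with $ww^\top\preceq P$ and $(w^\top e)^2\ge e^\top Pe/L$. When $e^\top Pe>0$, take $w=M_le/\sqrt{e^\top M_le}$ with $e^\top M_le$ largest.

### Proof of Lemma 1

Identify each $W_l$ with a basis matrix, and replace $X\succeq xx^\top$ in (2) by

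$$\begin{pmatrix}1&x^\top W_l\\W_l^\top x&W_l^\top XW_l\end{pmatrix}\succeq O,\qquad l=1,\dots,L.$$

These conditions are weaker than the original one. Suppose that they hold, and put $Y=X-xx^\top$ and $\mathcal L=\operatorname{span}\{Q_i\}$. By (3), $P\cdot Y\ge0$ for all $P\in\mathcal L_+$. Since $\mathcal L$ contains a positive definite matrix, conic duality gives $Y'\succeq O$ with $Q_i\cdot Y'=Q_i\cdot Y$ for all $i$. Then $xx^\top+Y'$ satisfies (2). □

### Proof of Lemma 2

*The instance.* The width of a finite union is the largest of the widths. By compactness of the trace-one section of $\mathcal L_+$, there is a nonzero $P_*$ all of whose neighborhoods in $\mathcal L_+$ have width $\omega(\mathcal L)$. Choose $A_1,\dots,A_m\succ O$ that span $\mathcal L$ together with $P_*$. Rescale them so that

$$\mathcal V=\{x\in\mathbb R^k\mid x^\top A_ix=1,\ i=1,\dots,m\}$$

contains a point where the Jacobian of these equations has its maximal rank. Near that point, $\mathcal V$ is a manifold of codimension at most $m$. Put $A_0=P_*-\sum_{i\ge1}A_i$. The positive semidefinite matrices

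$$P=A_0+\sum_{i\ge1}\xi_iA_i,\qquad \xi\ge0,\tag{5}$$

form a set of width $\omega(\mathcal L)$, because their positive multiples cover a neighborhood of $P_*$ in $\mathcal L_+$.

Let $Q_0=(I_{2m+1}\otimes A_0)\oplus O$ and $Q_i=(I_{2m+1}\otimes A_i)\oplus I$, padded in this way to order $n$.

*Exactness.* Let $(x,t,X)$ satisfy (2), and let $Y$ be the sum of the first $2m+1$ diagonal blocks of order $k$ of $X-xx^\top$. Carathéodory's theorem gives $h_1,\dots,h_{m+1}$ with $\sum_jh_j^\top A_ih_j=A_i\cdot Y$ for $i=0,\dots,m$.

Choose orthonormal $o_j\in\mathbb R^{2m+1}$ one at a time, with $x^\top Q_i(o_j\otimes h_j)=0$ for $i\ge1$. Each choice is subject to at most $2m$ linear conditions. For $h=\sum_jo_j\otimes h_j$, both points $x\pm h$ are feasible, and their average objective value is at most $t$. Hence $(x,t)\in\operatorname{conv}\Delta$.

*The lower bound.* Take a lift of $\operatorname{conv}\Delta$ by LMIs $L_l\succeq O$ of order at most $d$. Restrict to the affine hull of their solution set and remove the common kernel of each block. The system is then strictly feasible. By duality, every affine function that is nonnegative on it has the form $c+\sum_{l,j}v_{lj}^\top L_lv_{lj}$ with $c\ge0$.

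Embed $\mathcal V$ in the first block of variables. For $x\in\mathcal V$, choose a lift of $(x,f_0(x))$, and let $Z_l(x)$ be the positive semidefinite square root of $L_l$ there. By (F1), we may assume that all $Z_l$ are $C^1$ near a point $y\in\mathcal V$ whose tangent space $T$ has codimension at most $m$.

For $P$ as in (5), the affine function $t+\sum\xi_i-2y^\top Px+y^\top Py$, with $x$ the first block, is nonnegative on $\Delta$. Evaluating it over $\mathcal V$ gives

$$(x-y)^\top P(x-y)=c+\sum_{l,j}\|Z_l(x)v_{lj}\|^2.$$

All terms vanish at $y$. Therefore $h^\top Ph=\sum_{l,j}\|DZ_l(y)[h]\,v_{lj}\|^2$ for $h\in T$. Each component on the right is a linear function in the span of one row of some $DZ_l(y)$. Thus $h^\top Ph=\sum_j(w_j^\top h)^2$ on $T$, where each $w_j$ lies in one of finitely many subspaces $W_l$ of dimension at most $d$ that do not depend on $P$.

Write $P=C^\top C$. The map $Ch\mapsto(w_j^\top h)_j$ is an isometry on $CT$. Hence there are $z_j\in CT$ such that $C^\top z_j\in w_j+T^\perp$ and $\Pi=\sum z_jz_j^\top$ is the orthogonal projection onto $CT$. The remainder $C^\top(I-\Pi)C$ is positive semidefinite with range in $T^\perp$. So (3) holds with the subspaces $W_l+T^\perp$, and $\omega(\mathcal L)\le d+m$. □

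### Proof of Lemma 3

Let $\mathcal F$ be the module of all polynomial vectors $h$ with $\lambda_p^\top h(p)=0$ on $\Gamma$. By admissibility, $\mathcal F\cap\mathcal H_{-1}=0$ and $V\cong\mathcal H_0/\mathcal H_{-1}$. We may therefore use a basis $h_{i,k}$ of $V$ with leading terms $s_1^ks_2^{N_i-k}e_i$, where $N_0=a$ and $N_i=N$ otherwise. Cancelling leading terms shows that $\mathcal F\cap\mathcal H_j=R_jV$ for $j\ge0$.

(i) Each $s_2h_{i,k+1}-s_1h_{i,k}$ lies in $V$. This gives $\nu-a-1$ affine relations among the columns of $S$, which we take as the rows of $F$. Thus $SF^\top=0$. The leading terms show that $S$ and $F$ generically have full row rank, which proves (i).

The linear parts of these rows generate all relations among the leading monomials. By induction on the degree, the rows of $F$ generate all polynomial relations among the columns of $S$.

(ii) Write $\varphi e_0=Sc$ with $c\in R_a^\nu$. Fix $p\in\Gamma$, and let $\mathfrak m$ be the ideal of $p$. Take a polynomial $\chi$ with $\chi(p)=1$ that vanishes on $\Gamma\setminus\{p\}$. Since $\varphi\in\mathfrak m^2$, we have $\chi\varphi e_0\in\mathfrak m\mathcal F$. Hence $\chi\varphi e_0=Sc'$ for some $c'$ with $c'(p)=0$. The vector $\chi c-c'$ is a relation, so $c(p)=F(p)^\top\mu_p$ for some $\mu_p$.

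By admissibility, there is a matrix $Y$ with columns in $\mathcal H_{-1}$ such that $\lambda_p^\top Y(p)=(\lambda_p^\top e_0)\mu_p^\top$ for all $p$. The columns of $e_0c^\top-YF$ then lie in $V$, so this matrix equals $SQ$ for a constant $Q$. Multiplying by $S^\top$ gives $SQS^\top=\varphi e_0e_0^\top$. Finally, replace $Q$ by its symmetric part. □

### Proof of Lemma 4

The tangent-space count below, and its counterpart in Proposition 3, follow the idea behind Lange's bound on subbundles of a generic vector bundle [13].

Suppose that the lemma fails. For each admissible $\lambda$, there is then a matrix $W$ with $d\le a/128$ columns in $V$ that are independent over $\mathbb K=\mathbb R(s_1,s_2)$ and whose $\mathbb K$-span contains $e_0$. By (F1), on some open set $d$ is constant and $W$ is a $C^1$ function of $\lambda$. Fix $\lambda$ in that set.

Write $Wc=\psi e_0$, where $c_1,\dots,c_d$ are coprime polynomials and $\psi\ne0$. Put $j=\max_l\deg c_l$. The polynomial $\psi$ has degree at most $a+j$, and it vanishes on $\Gamma$ because $\lambda_p^\top e_0\ne0$. By (4),

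$$j>a/8.\tag{6}$$

Let $G$ consist of the last $a$ rows of $W$. Over $\mathbb K$, it has rank $d-1$ and its kernel is spanned by $c$. We estimate in two ways the rank of the $\mathbb R$-linear map

$$\Phi:\mathcal H_0^d\to\mathbb K^a/G\mathbb K^d,\qquad \Phi(W')=G'c,$$

where $G'$ denotes the last $a$ rows of $W'$.

*Upper estimate.* By (F2), applied at generic points $s$, every derivative $\dot W$ with respect to $\lambda$ lies in $\ker\Phi$. Differentiating $\lambda_p^\top W(p)=0$ gives

$$\lambda_p^\top\dot W(p)=-\dot\lambda_p^\top W(p).$$

The vectors $\dot\lambda_p$ are arbitrary, so $\dim\ker\Phi\ge\sum_p\operatorname{rank}W(p)$.

A nonzero $d\times d$ minor of $W$ has degree at most $a+dN$, and its multiplicity at $p$ is at least $d-\operatorname{rank}W(p)$. Since $\dim\mathcal H_0=\nu+|\Gamma|$, property (G2) yields

$$\operatorname{rank}\Phi\le d\nu+a(a+dN).\tag{7}$$

*Lower estimate.* Put $U=\operatorname{span}_{\mathbb R}\{c_l\}$. Some $a-d+1$ unit vectors are $\mathbb K$-independent modulo $G\mathbb K^d$. Hence

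$$\operatorname{rank}\Phi\ge(a-d+1)\dim(R_NU).\tag{8}$$

Homogenize the $c_l$ to degree $j$ and restrict them to a generic projective line. They have no common complex zero there. By the Hilbert–Burch theorem, their relations form a free module with generators of degrees $\delta_1,\dots,\delta_{d-1}\ge0$ that sum to $j$. The rows of $G$ give $d-1$ independent relations of degree $N$, so every $\delta_i\le N$.

For $0\le k\le N$, the restriction of $R_kU$ to the line therefore has dimension

$$d(k+1)-\sum_i\max\{k+1-\delta_i,0\}\ \ge\ \sum_i\min\{\delta_i,k+1\}\ \ge\ \frac{j(k+1)}{N+1}.$$

The kernel of this restriction contains $R_{k-1}U$ multiplied by the equation of the line. Summing over $k$ gives $\dim(R_NU)\ge j(N+2)/2$.

Now (7), (8), $a-d+1\ge a/2$ and $\nu\le a(N+3)$ imply

$$j\le8d+\frac{4a}{N+2}\le\frac a{16}+\frac a{16}.$$

This contradicts (6). □

### Proof of Proposition 1

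Let $W_1,\dots,W_L$ satisfy (3) for $\mathcal L^{(5)}$. Fix a generic $s$ with $\varphi(s)>0$. The form

$$P_s=\|y_1-s_1x\|^2+\|y_2-s_2x\|^2$$

belongs to $\mathcal L^{(5)}_+$. By Lemma 3, its kernel in $E$ consists of the vectors $(x,s_1x,s_2x)$ with $x=S(s)^\top z$ and $z\in\mathbb R^{a+1}$. On this kernel, $x^\top Qx=\varphi(s)z_0^2\ge0$. Completing the square shows that, for a constant $C$ and all small $\eta>0$, the form

$$P_s+\eta\,x^\top Qx+C\eta^2\|(x,y_1,y_2)\|^2$$

is positive semidefinite.

Apply (F3) to this form and the kernel vector with $z=e_0$, obtaining $w_\eta$. Along a sequence $\eta\to0$, the index $l$ is constant. The restrictions of $w_\eta/\sqrt\eta$ to $\ker P_s$ are bounded. They tend to zero on $\{z_0=0\}$ and stay away from zero at $z=e_0$. The restrictions of $W_l$ form a closed subspace, so this subspace contains the functional $z\mapsto z_0$.

Let $W_l'\subseteq\mathbb R^\nu$ be the sum of the three coordinate projections of $W_l$. We have shown that $e_0\in S(s)W_l'$. Some $l$ works for a Zariski dense set of $s$, and then $e_0$ lies in the $\mathbb R(s_1,s_2)$-span of $SW_l'$. Lemma 4 gives $3\dim W_l>a/128$. □

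### Proof of Proposition 2

Assume $n\ge2$ and put $N=\lceil\sqrt{2n}\rceil\le n$. After a congruence, $\mathcal L\subseteq\operatorname{span}\{I,A,B\}$. Each member of $\mathcal L_+$ is a nonnegative combination of $I$ and a matrix $\lambda_{\max}(H)I-H$, where $H=A\cos\theta+B\sin\theta$. A single matrix has width at most one. By compactness of the circle, and after changing $A$ and $B$, it suffices to treat

$$P(s)=\lambda_1(s)I-A-sB\qquad\text{for small }s>0.$$

By Rellich's theorem [12], $A+sB$ has eigenvalues $\lambda_i(s)$ and orthonormal eigenvectors $u_i(s)$ that are analytic at $0$. Order them so that $\lambda_1\ge\dots\ge\lambda_n$ for small $s>0$, and put $p_i=\lambda_1-\lambda_i$. All comparisons below refer to $s\downarrow0$.

*Step 1: There is a real Puiseux series $g$ with $\lambda_N\le g\le\lambda_1$ that is a root of a nonzero real polynomial $f(s,y)$ of degree at most $N$.*

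Suppose not. The real algebraic Puiseux series form a real closed field, so the intermediate value theorem applies. Hence every such $f$ has the same nonzero sign along each of $\lambda_1,\dots,\lambda_N$.

Choose a basis $f_0,\dots,f_D$ of these polynomials, where $D=N(N+3)/2$, whose members are positive along $\lambda_1$ and have strictly increasing orders of vanishing there. The inequalities $f_k>cf_{k+1}>0$, for all $c>0$, transfer to $\lambda_2,\dots,\lambda_N$. So $f_D$ vanishes to a finite order of at least $D$ along each of the $N$ branches.

Remove from $\det(yI-A-sB)$ all irreducible factors that divide $f_D$. The resultant in $y$ of what remains and $f_D$ is a nonzero polynomial of degree at most $nN$. It vanishes at $0$ to order at least $ND$. Thus $N(N+3)\le2n$, a contradiction.

*Step 2: There is a real space $\mathcal G$ of algebraic functions with the following properties.* Let $\rho$ be the ramification index of $g$.

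- Every convergent real Laurent series in $s^{1/\rho}$ differs from a member of $\mathcal G$ by $o(1)$.
- The bounded members of $\mathcal G+s\mathcal G+g\mathcal G$ form a space of dimension at most $N+1$.

The expansion at $s=0$ defines a place $\mathfrak p$ of degree one of the function field $\mathbb R(s,g)$. This field has infinitely many places of degree one, namely the points on the arc.

Choose a divisor $\mathfrak D$ supported away from $\mathfrak p$ with $h^0(\mathfrak D-\mathfrak p)=h^1(\mathfrak D-\mathfrak p)=0$. To obtain it, start with a divisor of large degree and repeatedly subtract a place of degree one that is not a base point. Let $\mathcal G=\bigcup_{k\ge0}H^0(\mathfrak D+k\mathfrak p)$. By the Riemann–Roch theorem, the $k$th space has dimension $k+1$. Since $h^0(\mathfrak D-\mathfrak p)=0$, its coefficients of orders $-k,\dots,0$ are arbitrary. This is the first property.

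Let $\mathfrak E$ be the least effective divisor that bounds the poles of $s$ and $g$. It has degree at most $N$ and does not contain $\mathfrak p$. The bounded functions in question lie in $H^0(\mathfrak D+\mathfrak E)$, whose dimension is $\deg\mathfrak E+1\le N+1$.

*Step 3: Approximate eigenvectors.* Put $\eta=\lambda_1-g$ and $J=\{k\mid p_k<\eta\}$. Then $0\le\eta\le p_N$, so $|J|<N$. For each $i$ with $p_i\not\equiv0$, we construct a vector $v_i(s)$ in a fixed subspace of dimension at most $2N$ such that

$$u_k^\top v_i=0\quad\text{if }p_k\equiv0,\qquad T_{ki}:=\sqrt{p_i/p_k}\;u_k^\top v_i\to\delta_{ki}\quad\text{otherwise.}\tag{9}$$

We use the following correction. For $J'\subseteq J$, the components $u_k^\top v$ with $k\in J'$ can be cancelled by adding a vector in $\operatorname{span}\{u_k(0)\mid k\in J'\}$. Its norm is at most a constant times the largest of those components.

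First suppose $\eta=o(p_i)$. Choose $e\in\mathcal G^n$ with $e=u_i/(p_i-\eta)+o(1)$, and put $v=(gI-A-sB)e$. Then

$$u_k^\top v=\delta_{ki}+(p_k-\eta)\,o(1).$$

So $v$ is bounded, and by Step 2 it stays in a fixed subspace of dimension at most $N+1$. Cancel the components in $J$ by a correction of size $o(\eta)$. The result $v_i$ satisfies $u_k^\top v_i=\delta_{ki}+p_k\,o(1)$ for $k\notin J$, which gives (9).

Otherwise $p_i=O(\eta)$, and $J'=\{k\mid p_k=o(p_i)\}$ is contained in $J$. Start with $u_i(0)$ and cancel the components in $J'$. For the remaining $k$, we have $u_k^\top v_i=\delta_{ki}+O(s)$ and $p_i/p_k=O(1)$. This again gives (9).

*Step 4: The decomposition.* Let $Y$ have columns $y_i=\sqrt{p_i}\,v_i$. By (9), $P=YT^{-1}T^{-\top}Y^\top$. The middle matrix tends to $I$, so it is diagonally dominant for small $s$. Hence $P$ is a nonnegative combination of the matrices $y_iy_i^\top$ and $(y_i\pm y_k)(y_i\pm y_k)^\top$. Each of these has range in a fixed subspace of dimension at most $4N$. □

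### Proof of Proposition 3

Put

$$r=2d,\quad b=2d+1,\quad j=3b,\quad K=4j+2,\quad T=2j+3,\quad N=4j+4,\quad\nu=rN+2.$$

We construct Hermitian matrices $A,B$ of order $\nu$. Regarded as real quadratic forms, they have order $2\nu=96d^2+64d+4$.

*Step 1: Two curves.* Use projective coordinates $(x_0,s,y)$ and the affine chart $x_0=1$. The conic $C_1$ with equation $g_1=y^2-s^2-x_0^2=0$ is parametrized by $(1-\tau^2,2\tau,1+\tau^2)$. Choose distinct $\beta_k\in(0,1)$ and a real form $\chi$ of degree $N$ whose restriction to $C_1$ is $-\tau^K\prod_{k=1}^T(\tau^2+\beta_k^2)$. With distinct $\alpha_i\in(0,1)$, let

$$h_0=\prod_{i=1}^{N/2-1}\bigl(y^2-\alpha_i(s^2+x_0^2)\bigr),\qquad g_0=g_1h+\varepsilon\chi.$$

Here $(h,\varepsilon)$ is real, generic and close to $(h_0,0)$, with $\varepsilon>0$. Rescale $g_0$ to be monic in $y$. It has the following properties.

- For real $(x_0,s)\ne0$, its roots in $y$ are real and simple, as they are for $g_1h_0$.
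- At the points $\tau=0,\pm i\beta_k$ of $C_1$, we have $\partial_yg_0\ne0$. These are the base points of the family, so $C=\{g_0=0\}$ is smooth by Bertini's theorem.
- Let $\lambda_0(s)$ be its largest root and $\lambda_1(s)=\sqrt{1+s^2}$. For small $s>0$, the difference $\lambda_0-\lambda_1$ is positive and of exact order $s^K$.

By the first property and the Helton–Vinnikov theorem [10, 14], $g_0=\det(yI-x_0A_0-sB_0)$ for some real symmetric $A_0,B_0$.

Let $\mathcal I$ be the set of Hermitian pencils $H(s)=A+sB$ for which $P=yI-x_0A-sB$ has determinant $g_0^rg_1$. It contains the direct sum of $r$ copies of $A_0+sB_0$ and $\left(\begin{smallmatrix}1&s\\s&-1\end{smallmatrix}\right)$.

Put $g=g_0g_1$. For $H\in\mathcal I$, we have $g(1,s,H(s))=O$ for real $s$ by diagonalizability, and hence for all $s$. So there is a matrix of forms $\Theta$ with $P\Theta=\Theta P=gI$.

Call an affine point $z\in C$ *good* if $\partial_yg(z)\ne0$. At such a point, $\Pi_z=\Theta/\partial_yg$ is the projection of rank $r$ onto $\ker P(z)$ along $\operatorname{range}P(z)$. Differentiating $P\Pi=O$ along $C$ shows that $\Pi_zB\Pi_z$ is a multiple of $\Pi_z$.

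*Step 2: Coupling the summands.* We use the dressing transformation from the theory of integrable systems (see [18]). Let $\zeta\notin\mathbb R$, let $\xi$ be a unit eigenvector of $H(\zeta)$, and put

$$\pi=\xi\xi^*,\qquad G(s)=I-\pi+\frac{s-\zeta}{s-\bar\zeta}\,\pi.$$

The identity $(I-\pi)H(s)\pi=(s-\zeta)(I-\pi)B\pi$ and its adjoint give

$$GHG^{-1}=H+(\bar\zeta-\zeta)(\pi B-B\pi)\in\mathcal I.\tag{10}$$

Let $\mathcal X\subseteq\mathcal I$ consist of the pencils for which $P$, restricted to $C_1$, has no nonzero polynomial kernel vector of degree at most $T$ in $\tau$. This set is semialgebraic and relatively open. We show that it is nonempty.

Along $C_1$, the kernel is generically a line, spanned by a primitive polynomial vector $u(\tau)$. For the direct sum, its degree is one. We process the points $z_k=(\zeta_k,y_k)$ with $\tau=i\beta_k$ in turn. The $\zeta_k$ are distinct and lie in the upper half-plane, and the $y_k$ are real and nonzero.

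The earlier transformations are invertible at $\zeta_k$, so $y_k$ is still a semisimple eigenvalue of $H(\zeta_k)$ of multiplicity $r+1$. We can therefore choose $\xi\in\ker P(z_k)$, not parallel to $u(z_k)$, with $\xi^*u(\bar z_k)\ne0$. Apply (10). The vector $Gu$ has a simple pole at $\bar z_k$. It has no pole at $(\bar\zeta_k,-y_k)$, where $\xi^*u=0$. It has no zero, since $u$ is not parallel to $\xi$ at $(\zeta_k,\pm y_k)$ and $G(\infty)=I$. So the degree of the primitive kernel vector rises by one. After $T$ steps, the pencil is in $\mathcal X$.

*Step 3: A degree bound.* Call $W\subseteq\mathbb C^\nu$ *critical* if $\dim W\le d$ and $W\cap\operatorname{range}P(z)$ is a line for generic $z\in C$. These lines extend to a line subbundle $\mathcal M^{-1}$ of the trivial bundle with fiber $W$. We claim that, for some $H\in\mathcal X$,

$$\deg\mathcal M\le bN\quad\text{for every critical }W.\tag{11}$$

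Suppose otherwise, and put $D=bN+1$. Each $H\in\mathcal X$ then has a subspace $W$ with $\dim W\le d$, a functional $\ell$ on $W$, and distinct good points $z_0,\dots,z_D$ with the following properties.

- The space $W$ meets $\operatorname{range}P(z)$ nontrivially at every good point, and in a line at each $z_i$.
- The functional $\ell$ vanishes on this line for $i\ge1$, but not for $i=0$.
- The $s$-coordinates $\zeta_1,\dots,\zeta_D$ are not real.

Indeed, a generic $\ell$ has $\deg\mathcal M$ distinct zeros, and they avoid any prescribed finite set. They also avoid the points with real $s$, because these form a real curve, while vanishing at a given point imposes two real conditions.

The listed conditions are semialgebraic. By (F1), we may assume that a basis matrix $W$, with $k\le d$ columns, depends in a $C^1$ manner on the pencil near some $H\in\mathcal X$. At this $H$, let the rational vector $c(z)$ span $\ker\Pi_zW$ for generic $z$.

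Fix $i\ge1$ and write $\zeta=\zeta_i$. Extend $\ell$ to a functional $\theta^*$ that vanishes on $\operatorname{range}P(z_i)$. Take a unit vector $\xi\in\ker P(z_i)$ with $\theta^*\xi=0$. By Step 1, also $\theta^*B\xi=0$. After (10) is applied with $(\zeta,\xi)$, both $\xi$ and $\theta$ are therefore eigenvectors at $\bar\zeta$ for the same eigenvalue.

Apply (10) again, with $\bar\zeta$ and the normalization of $\xi+\epsilon\theta$, where $\epsilon$ is real. This gives a smooth curve $G_\epsilon HG_\epsilon^{-1}$, which lies in $\mathcal X$ for small $\epsilon$. It satisfies $G_0=I$ and

$$\dot G_0=(\zeta-\bar\zeta)\left(\frac{\xi\theta^*}{s-\zeta}+\frac{\theta\xi^*}{s-\bar\zeta}\right).$$

Applying (F2) to $\Pi_zG_\epsilon^{-1}W_\epsilon$ gives $\Pi_z(\dot W-\dot G_0W)c(z)\in\operatorname{range}\Pi_zW$. We repeat this with $\sqrt{-1}\,\theta$ and take a linear combination to isolate the first term of $\dot G_0$. We obtain a constant $\nu\times k$ matrix $E$ such that, for generic $z$,

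$$\ell(Wc(z))\,\frac{\Pi_z\xi}{s-\zeta_i}\equiv\Pi_zEc(z)\pmod{\operatorname{range}\Pi_zW}.\tag{12}$$

The right sides of (12) lie in a space of dimension at most $\nu k$. For each $i$, let $\xi$ range over an $(r-k)$-dimensional subspace of $\ker P(z_i)\cap\theta^\perp$ that meets $\operatorname{range}\Pi_{z_i}W$ trivially. The left sides then span a space of dimension $(r-k)D$. To see this, take a dependence, divide it by $\ell(Wc(z))\not\equiv0$, multiply by $s-\zeta_i$, and let $z\to z_i$. The rank of $\Pi_zW$ is constant near $z_i$, and $\Pi_{z_i}$ annihilates eigenvectors for the other eigenvalues of $H(\zeta_i)$. Hence the $i$th vector in the dependence lies in $\operatorname{range}\Pi_{z_i}W$, so it is zero.

Thus $(r-k)D\le\nu k$, which gives $D\le\nu=2dN+2$. This contradiction proves (11). We fix a pencil that satisfies it.

*Step 4: Critical subspaces.* Let $W$ be critical. Write the inclusion of $\mathcal M^{-1}$ as a vector $w$ of sections of $\mathcal M$. Choose two linear combinations $c_1,c_2$ of its entries that have no common zero.

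We use Noether's bound [9, Theorem 2.1]. On a smooth plane curve of degree $N$, a line bundle of degree at most $kN$, where $0\le k\le N-3$, has at most $(k+1)(k+2)/2$ independent sections. With (11), this gives

$$h^0(\mathcal M(j))\le\tfrac12(4b+1)(4b+2)<(j+1)(j+2).$$

So $c_1F_2=c_2F_1$ on $C$ for some forms $F_1,F_2$ of degree $j$, not both zero. Then $\sigma=F_1/c_1=F_2/c_2$ is a nonzero regular section of $\mathcal M^{-1}(j)$. The entries of $\sigma w$ are sections of $\mathcal O_C(j)$, and so they are restrictions of plane forms. Divide these forms by their largest common power of $g_1$. We obtain a vector $\hat w$ of forms of degree at most $j$ that generically spans $W\cap\operatorname{range}P$ on $C$ and is not identically zero on $C_1$.

Since $\Theta\hat w=0$ on $C$, we have $\Theta\hat w=g_0\hat e$ and hence $P\hat e=g_1\hat w$, where $\deg\hat e\le j+1$. On $C_1$, the vector $\hat e$ is a kernel vector of degree at most $2j+2\le T$ in $\tau$. It is zero there because $H\in\mathcal X$. Consequently $\hat w=Pe$ for a polynomial vector $e$.

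Let $u(s)$ now be a unit eigenvector of $H(s)$ for $\lambda_1(s)$. At the point $(s,\lambda_0(s))$,

$$u^*\hat w=(\lambda_0-\lambda_1)\,u^*e=O(s^K).$$

The vector $\hat w$ vanishes at $s=0$ to order at most $2j$ along $\lambda_1$. The same holds along $\lambda_0$, because $K>2j$. Writing $P(s)=\lambda_0(s)I-H(s)$, we conclude that

$$|u(s)^*w|=O(s^{2j+2})\,\|w\|\qquad\text{for all }w\in W\cap\operatorname{range}P(s).\tag{13}$$

*Step 5: Conclusion.* Estimate (13) extends to every complex subspace $W$ of dimension at most $d$. Indeed, the generic intersections $W\cap\operatorname{range}P(z)$ extend to a subbundle of some rank $k$. If $k\ge1$, choose $k$ subspaces of codimension $k-1$ in $W$ that meet the fiber at $(0,1)$ in independent lines. They are critical, and their unit generators can be chosen to converge to a basis of that fiber. This proves (13) for $W$.

Suppose that the matrices $P(s)\succeq O$ had width at most $d$ as real forms. Apply (F3) to $u(s)$. Along a sequence $s\downarrow0$, we obtain bounded vectors $w\in W_l\cap\operatorname{range}P(s)$, with $l$ fixed, such that

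$$|u(s)^*w|\ge\sqrt{(\lambda_0-\lambda_1)/L}\ge c\,s^{2j+1}$$

for a constant $c>0$. This contradicts (13) for the complex span of $W_l$. □
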